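# Near-Factorial Worst-Case Memory for Price Replanning via Lattice Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Subset Lattice Distillation (Zhang et al., 2026) encodes and scores evidence once, then replans when acquisition prices change. We bound how large the reused state must be in the worst case. Consider $K$ evidence groups with arbitrarily large finite alphabets and a loss in $[0,1]$. A controller is retrained for every price vector but sees the evidence through a price-independent encoder. For additive regret between $2^{-K}$ and $K^{-3}$, the necessary and sufficient number of bits is $2^{K\log K+O(K\log\log K)}$. To leading order in the exponent, this is one bit per *ordering* of the groups, although the lattice has only $2^K$ subsets. The lower bound holds with a binary label, the Bayes predictor, and prices that vary by at most a factor of two. For any fixed $q\ge2$, nearly $q^K$ bits are needed with $q$ prices per group, already at a sufficiently small constant regret. The upper bound depends on the regret $\epsilon$ as $\epsilon^{-p}$ for any $p>2$, and no $p<2$ works for every $K$. On the hard instances, every price-independent score table also admits a bad student with pointwise error $K^{-(1/2-o(1))K}$.

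## 1 Introduction

The price of a measurement can change while its meaning stays the same. A system that buys evidence sequentially would therefore like to summarize its observations in one fixed way and, when prices move, redo only the choice of what to buy. Such a summary is formed without knowing the prices, so it must support good decisions under all of them.

Subset Lattice Distillation (SLD) is built around this separation (Zhang et al., 2026). It freezes a masked encoder and scores each training record on all $2^K$ evidence subsets. For new prices it reruns a backward pass over these scores and retrains a student on the same encoder. Its analysis gives sufficient conditions for good decisions at fixed prices. We ask how far any choice of encoder or score table can extend such guarantees to all prices.

There are two natural guesses for the size of a reusable state. The lattice suggests about $2^K$ numbers. Alternatively, the optimal cost is a concave function of $K$ prices, and a general function of this kind takes order $\epsilon^{-K/2}$ bits to describe for fixed $K$. At high accuracy and large $K$, the first guess is too small and the second is too large.

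The reason is that *what is known depends on the acquired subset, but what is worth remembering depends on the order in which the remaining groups will be bought*. Prices select that order. We construct a population in which the best first query is an independent bit for each of very many orders. Conversely, we show that the averaging steps of the Bellman recurrence add no complexity, while a choice among $k$ actions multiplies it by little more than $k$.

**Contributions.** All results concern additive regret, bounded loss and unrestricted finite alphabets.

- **A lower bound for every reusable encoder.** With $q$ prices per group and $q$ up to order $K/\log^2K$, the worst-case state is almost as large as a table of $q^K$ separately planned decisions.
- **A matching upper bound.** For each $p>2$, a state of $K!\,(C_p\log^2K)^K\epsilon^{-p}$ bits serves all prices. Neither the leading exponent of $K!$ nor the accuracy exponent $2$ can be lowered in general.
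- **A limit on reusable score tables.** On the hard instances, no price-independent table makes lattice distillation robust to even exponentially small pointwise errors. A price-dependent table tolerates inverse-polynomial errors.

## 2 Related Work

Acquisition policies have been trained from subset oracles (Valancius et al., 2024), privileged one-step teachers (Meng et al., 2026) and regressed continuation costs (Feng et al., 2026). Bingham (2026) studies the scalar cost multiplier. Imitating a privileged expert can fail under partial observation (Warrington et al., 2021; Cai et al., 2024), and Zhang et al. (2026) give such an example for their own teacher. Those failures concern a training method at one objective. Our encoder bound allows any training method and comes from reuse across objectives. Successor features and forward–backward representations pursue similar reuse across rewards (Barreto et al., 2017; Touati and Ollivier, 2021). We know of no earlier lower bound on the size of a price-independent acquisition state.

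The closest upper bounds come from general approximation tools. Entropy bounds for convex functions give the rate $\epsilon^{-K/2}$ for fixed $K$ (Dudley, 1974; Bronshtein, 1976). Storing a sparse-sampling tree gives $(K/\epsilon)^{O(K)}$ (Kearns et al., 2002). We instead bound Rademacher averages layer by layer, as is done for norm-bounded networks (Neyshabur et al., 2015). General bounds for a minimum of $k$ classes carry logarithms of the sample size, dimension or accuracy (Foster and Rakhlin, 2019; Attias and Kontorovich, 2024). Here those logarithms can be of order $K$ or larger, and would be paid at each of $K$ levels. We avoid them with a localized variant of the sup-norm entropy bound of Rudelson and Vershynin (2006), proved by median boosting as in Hanneke et al. (2019). The lower bound uses secret sharing (Ito et al., 1987) and the index problem (Kremer et al., 1999).

## 3 Problem Formulation

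We use the static evidence model of Zhang et al. (2026). A *population* is a finitely supported law of records $W=(X^{(0)},X^{(1)},\dots,X^{(K)},Y)$, together with a fixed terminal rule whose loss lies in $[0,1]$. After acquiring $S\subseteq[K]$, a policy has seen the history $H_S=(S,X^{(0)},(X^{(m)})_{m\in S})$. It either buys another group or stops and applies the terminal rule to $H_S$.

Prices are vectors $c\in[0,1]^K$ in loss units, and $c(S)=\sum_{m\in S}c_m$. The objective $J_c(\pi)$ is expected terminal loss plus expected expenditure. *Regret* is the excess of $J_c(\pi)$ over the best policy that sees the full history.

A *$B$-bit encoder* maps histories to states in $\{0,1\}^B$. It may depend on the population but not on $c$. A *controller* is a possibly randomized policy that sees only the masks and states encountered so far. A new controller may be designed for each $c$, with full knowledge of the population and unlimited computation. The price-independent part of the SLD student input, stored at finite precision, is such an encoder.

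Let $B^*(K,\epsilon)$ be the least $B$ such that every population has a $B$-bit encoder admitting, for every $c$, a controller of regret at most $\epsilon$. Throughout, $K\ge2$ and $\log$ has base two. The constant $C$ is absolute, $C_p$ depends only on $p$, and both may change between occurrences.

## 4 Password Chains on the Subset Lattice

**Overview.** The hard population has three components. *Subset messages* let us prescribe what each set of groups reveals. *Checkpoints* penalize buying groups out of price order, so each price vector selects a chain of subsets. *Passwords* are handed from each link of that chain to the next, which makes the best first query depend on the whole chain.

### 4.1 Subset messages

Suppose finite-valued messages $Z_T$, for $\varnothing\ne T\subseteq[K]$, are jointly distributed with $(X^{(0)},Y)$. Write each $Z_T$ as a fixed-length bit string. Independently for each $T$, split it into $|T|$ shares that are uniform subject to having XOR $Z_T$, one for each member of $T$. Let $X^{(m)}$ list the shares of $m$.

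Then $H_S$ determines $(Z_T)_{T\subseteq S}$. Conversely, any policy can be simulated from $X^{(0)}$, these messages and private randomness. When it buys $m$, give it a fresh uniform share for each $T\ni m$, unless $m$ completes $T$, in which case $Z_T$ determines the share. We may therefore treat acquiring $S$ as revealing exactly $(Z_T)_{T\subseteq S}$.

### 4.2 Chains and prices

Fix $q\ge2$ and put
$$\ell=\lceil\log(8q)\rceil,\qquad b=\lfloor(K-2q\ell)/q\rfloor,\qquad n=qb.$$
Fix also an integer $d$ with $1\le d\le b$. The groups in $[n]$ are called *ordinary*. Each stage $j\in[q]$ has $\ell_j$ pairs of *selector* groups $(j,t,0),(j,t,1)$, where $\ell_1=1$ and $\ell_j=\ell$ for $j\ge2$. Leftover groups play no role. A set *spells* $u\in\{0,1\}^{\ell_j}$ at stage $j$ if it contains $(j,t,u_t)$ for every $t$.

A *chain* is a sequence $\sigma=(F_1\subset\dots\subset F_q=[n])$ with $|F_j|=jb$, and we set $F_0=\varnothing$. Let $\Sigma$ be a *$d$-separated* family of chains: for any two members and any $j$, either $F_j=F_j'$ or $|F_j'\setminus F_j|\ge d$. Each $\sigma\in\Sigma$ defines prices
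$$c^\sigma_m=\frac{1+j/q}{16n}\quad(m\in F_j\setminus F_{j-1}),\qquad c^\sigma_m=\frac1{8q\ell}\quad(m\notin[n]).\tag{1}$$

### 4.3 Passwords and checkpoints

For every distinct suffix $\tau=(F_j,\dots,F_q)$ of a chain in $\Sigma$, draw an independent uniform password $w(\tau)\in\{0,1\}^{\ell_j}$. Write $\tau^+$ for $\tau$ without its first set. The mandatory evidence is the list of bits $X^{(0)}=(w(\sigma))_{\sigma\in\Sigma}$. Independently, draw a fair bit $Y$ and a uniform index $D\in[q]$.

A set *passes checkpoint $j$* if it contains at least $(j-1)b$ ordinary groups and spells some string at each of the stages $1,\dots,j$. For $j=q$, it must also spell the final password $w((F_q))$ at stage $q$. The message $Z_T$ has two parts.

- The *password part* lists $(\tau,w(\tau^+))$ for every suffix $\tau=(F_j,\dots,F_q)$ with $j<q$ such that $F_j\subseteq T$ and $T$ spells $w(\tau)$ at stage $j$.
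- The *label part* is $Y$ if $T$ passes checkpoint $D$, and is blank otherwise.

The terminal rule predicts $Y$ if it has been revealed and $0$ otherwise. This is a Bayes predictor for zero–one loss.

Under $c^\sigma$, the *informed policy* spells $w(\sigma)$, buys $F_1$, reads $w(\sigma^+)$, spells it, buys $F_2\setminus F_1$, and continues until the label appears. It passes each checkpoint it reaches at the least possible expenditure. A policy that misses the first password must later guess a password, buy an extra selector, buy ordinary groups out of order, or give up on the label.

## 5 From Chains to State Size

### 5.1 What a reusable state must store

**Theorem 1 (State lower bound).** *For every $\eta\in(0,1)$ there is $\kappa\in(0,1)$ with the following property. For all integers $2\le q\le\kappa K/\log^2K$, there are a population and a set $\mathcal C$ of price vectors such that:*

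1. *The label is binary, the loss is zero–one, and the predictor is Bayes-optimal.*
2. *Across $\mathcal C$, each group takes at most $q$ prices, all within a factor of two.*
3. *For every encoder with $B\le((1-\eta)q)^K$ bits, there is $c\in\mathcal C$ at which every controller has regret greater than*
$$\epsilon_q=\frac{\kappa}{q^3\log q}.$$

Listing an optimal action for each price vector in $\mathcal C$ takes at most $q^K\lceil\log(K+1)\rceil$ bits, so the base $q$ is sharp. For example, three prices per group force $2.99^K$ bits at a regret independent of $K$. Appendix A gives the proof.

### 5.2 What suffices for all prices

**Theorem 2 (State upper bound).** *For every $p>2$ and $\epsilon\in(0,1)$,*
$$B^*(K,\epsilon)\le\min\left\{K!\,(C_p\log^2K)^K\epsilon^{-p},\ \left(\frac{C\log K}{\sqrt\epsilon}\right)^K\right\}.$$

The second bound adapts Dudley's convex approximation argument. The first shows that its growth as $\epsilon^{-K/2}$ stops near $K!$.

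**Corollary 3 (Near-factorial size).** *For $2^{-K}\le\epsilon\le K^{-3}$,*
$$\log B^*(K,\epsilon)=K\log K+O(K\log\log K).$$
*For fixed $\alpha\in(0,3)$, as $K\to\infty$,*
$$\frac\alpha3-o(1)\le\frac{\log B^*(K,K^{-\alpha})}{K\log K}\le\min\left\{\frac\alpha2,1\right\}+o(1).$$

For the upper bounds, take $p=3$. For the lower bounds, take $\eta=1/2$ with $q=\lfloor\kappa K/\log^2K\rfloor$ and $q=\lfloor K^{\alpha/3}/\log K\rfloor$, respectively.

**Proposition 4 (Accuracy exponent).** *For fixed $K\ge6$, as $\epsilon\to0$,*
$$B^*(K,\epsilon)=\Omega_K\big(\epsilon^{-2+8/(K-1)}\big).$$

Thus no exponent $p<2$ works for every $K$, whatever factor depending on $K$ is allowed. Appendix B proves Theorem 2 and Proposition 4.

### 5.3 Reusable score tables

Now let the student see the full history, but train it by lattice distillation. A *score table* is any real function $\rho_W(S)$. It need not be a prediction loss, and it may be designed with knowledge of the population. The SLD teacher has action costs
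$$\widetilde Q_W(\mathsf{stop},S)=\rho_W(S),\qquad \widetilde Q_W(m,S)=\min_{T\supseteq S\cup\{m\}}\big[\rho_W(T)+\lambda c(T\setminus S)\big].$$
Its population target is
$$\bar p_c(\cdot\mid H)=\mathbb E\big[\operatorname{softmax}(-\widetilde Q_W(\cdot,S)/T_Q)\mid H_S=H\big].$$
The multiplier $\lambda$ and temperature $T_Q>0$ may be retuned for each $c$. A student is *$\beta$-accurate* if it is within $\beta$ of $\bar p_c$ in sup norm at every history. This is the error measure in the decision-margin theorem of Zhang et al. (2026). Students act by argmax.

**Proposition 5 (Compression of lattice targets).** *Fix a population, a price-independent table, $N$ price vectors with their multipliers and temperatures, and $\beta\in(0,1/2)$. There is an encoder with*
$$O\big(2^K(K+\log(N/\beta))^2/\beta^2\big)$$
*bits from which a $\beta$-accurate student can be computed for each of these prices.*

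**Theorem 6 (Cost of separating scores from prices).** *Take the population and prices constructed for Theorem 1. Set*
$$\beta=C\,K\log K\cdot\big((1-\eta)q/2\big)^{-K/2}$$
*for a sufficiently large absolute constant $C$, and assume $\beta<1/2$.*

1. *For every price-independent table and all multipliers and temperatures, some $c\in\mathcal C$ has a $\beta$-accurate student with regret greater than $\epsilon_q$.*
2. *For each $c\in\mathcal C$ and $0<\beta'<1/(4K)$, some price-dependent table and temperature, with $\lambda=1$, make the regret of every $\beta'$-accurate student at most $4K^2\beta'$.*

For $q=3$ and small $\eta$, the error $\beta$ is exponentially small and the regret is constant. For the largest permitted $q$, the error is $K^{-(1/2-o(1))K}$ and the regret exceeds $K^{-3}$. Appendix C gives the proofs.

## 6 Conclusion

At regret $K^{-3}$, the worst-case size of a price-independent state is governed by the number of orderings of the evidence groups. Lattice targets computed from a reused score table compress to about one entry per subset, so they can express the remaining distinctions only through extremely small probability differences.

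These bounds are asymptotic and use very rich evidence groups. They do not contradict the four-group experiments of Zhang et al. (2026), and the upper bounds make no claim of efficient learning. We leave open the $(\log K)^{O(K)}$ factor and the exact exponent in Corollary 3 for $\alpha<3$.

## References

- Attias, I., and Kontorovich, A. (2024). Fat-shattering dimension of $k$-fold aggregations. *JMLR*. arXiv:2110.04763.
- Barreto, A., et al. (2017). Successor features for transfer in reinforcement learning. *NeurIPS*.
- Barron, A. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*.
- Bingham, J. (2026). The Lagrangian structure of cost-penalized active feature acquisition. arXiv:2610.21919.
- Bronshtein, E. (1976). $\varepsilon$-entropy of convex sets and functions. *Siberian Math. J.*
- Cai, Y., Liu, X., Oikonomou, A., and Zhang, K. (2024). Provable partially observable reinforcement learning with privileged information. *NeurIPS*.
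- Dudley, R. (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*.
- Feng, J., Li, Q., and Li, Y. (2026). BRiG-AFA: Bellman risk-to-go learning for non-myopic active feature acquisition. arXiv:2608.02305.
- Foster, D., and Rakhlin, A. (2019). $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468.
- Hanneke, S., Kontorovich, A., and Sadigurschi, M. (2019). Sample compression for real-valued learners. *ALT*.
- Ito, M., Saito, A., and Nishizeki, T. (1987). Secret sharing scheme realizing general access structure. *Globecom*.
- Kearns, M., Mansour, Y., and Ng, A. (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*.
- Kremer, I., Nisan, N., and Ron, D. (1999). On randomized one-round communication complexity. *Computational Complexity*.
- Meng, Y., Ding, Z., Grossman, R., and Chen, Y. (2026). Active feature acquisition by distilling an oracle teacher. arXiv:2611.26598.
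- Neyshabur, B., Tomioka, R., and Srebro, N. (2015). Norm-based capacity control in neural networks. *COLT*.
- Rudelson, M., and Vershynin, R. (2006). Combinatorics of random processes and sections of convex bodies. *Ann. of Math.*
- Shalev-Shwartz, S., and Ben-David, S. (2014). *Understanding Machine Learning*. Cambridge University Press.
- Touati, A., and Ollivier, Y. (2021). Learning one representation to optimize all rewards. *NeurIPS*.
- Valancius, M., Lennon, M., and Oliva, J. (2024). Acquisition conditioned oracle for nongreedy active feature acquisition. *ICML*.
- Warrington, A., et al. (2021). Robust asymmetric learning in POMDPs. *ICML*.
- Zhang, Y., Song, Y., Zhang, J., Sun, J., Wang, H., Bhatt, S., and Huang, H. (2026). Evidence acquisition and stopping via lattice distillation. arXiv:2606.09433.

## A State Lower Bound: Analysis and Proofs

### A.1 Separated chains

Put $M=\sum_{i<d}\binom ni$.

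**Lemma 7 (Many chains).** *There is a $d$-separated family with $|\Sigma|\ge q^n/\big((n+1)^qM^{2q}\big)$.*

*Proof.* There are $n!/(b!)^q\ge q^n/(n+1)^q$ chains, because this is the largest of at most $(n+1)^q$ multinomial coefficients summing to $q^n$.

For a set $F$, at most $M^2$ sets $F'$ of the same size satisfy $|F'\setminus F|<d$. The Gilbert–Varshamov greedy choice therefore gives, for each $j$, a separated family containing at least a fraction $M^{-2}$ of the $jb$-sets. Apply an independent uniform permutation of $[n]$ to each family. Keep the chains whose $j$th set lies in the $j$th family for every $j$. Each chain is kept with probability at least $M^{-2q}$, so some outcome keeps the stated number. ∎

### A.2 From a missed password to regret

A policy *guesses* $u$ if the first non-ordinary group it buys is $(1,1,u)$ and fewer than $d$ ordinary groups precede it. Otherwise it makes no guess.

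**Lemma 8 (Missed password).** *Under $c=c^\sigma$, every policy has regret at least*
$$\frac{d}{16nq^2}\left(\frac78-\Pr[\text{the policy guesses }w(\sigma)]\right).$$

*Proof.* Write $\sigma=(F_1,\dots,F_q)$ and $w_j=w(F_j,\dots,F_q)$. By (1), the cheapest set passing checkpoint $j$ has price
$$C_j=c(F_{j-1})+\frac{\ell_1+\dots+\ell_j}{8q\ell}\le\frac14.$$
The informed policy has objective $q^{-1}\sum_jC_j$. Put $\xi=d/(16nq)$. Since $d\le b$ and $\ell\le2q$, we have $\xi\le1/(8q\ell)$.

*The blank run.* Work in the message model of Section 4.1 and fix the policy's private randomness. Let it stop on any transcript where it is undefined. Its *blank run* is obtained by replacing every label part with a blank. This run depends only on the passwords. Let $S_j$ be its first set passing checkpoint $j$, if there is one.

When $D=j$, the actual run agrees with the blank run until checkpoint $j$ is passed. If $S_j$ exists, the policy pays at least $c(S_j)\ge C_j$. Otherwise it never sees the label and has expected loss $1/2\ge C_j+\xi$. In particular, the informed policy is optimal.

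Call the blank run *regular* if every $S_j$ exists and satisfies $c(S_j)<C_j+\xi$. Averaging over $D$ gives
$$\text{regret}\ge\frac\xi q\Pr[\text{not regular}].\tag{2}$$

*Regular runs.* On a regular run, for every $j$:

- (i) The non-ordinary groups in $S_j$ are exactly one selector from each pair at stages $1,\dots,j$.
- (ii) $S_j$ contains fewer than $d$ ordinary groups outside $F_{j-1}$.

For (i), an extra non-ordinary group costs at least $\xi$. For (ii), let $A=S_j\cap[n]$. We have $|A|\ge|F_{j-1}|$, so (1) gives
$$c(A)-c(F_{j-1})\ge|A\setminus F_{j-1}|/(16nq).$$
By (i), a regular run spells a unique string $u_j$ at each stage up to the time it reaches $S_q$. Its guess is $u_1$, and $u_q=w_q$. The actual and blank runs make the same guess, since no checkpoint is passed before a selector is bought.

*Recovering a lost password.* For $j<q$, let $E_j$ be the event that the run is regular, $u_j\ne w_j$ and $u_{j+1}=w_{j+1}$. Fix every password except $w_{j+1}$. We claim that at most one value of $w_{j+1}$ produces $E_j$.

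Suppose the value $v$ does, and let $S=S_{j+1}$ on that run. The password $w_{j+1}$ could affect the password part of a subset of $S$ in only two ways.

- It could unlock the next password. This requires $F_{j+1}\subseteq S$, which contradicts (ii) because $b\ge d$.
- It could be revealed through a suffix $(F_j',F_{j+1},\dots,F_q)$ with $F_j'\subseteq S$. Property (ii) and separation force $F_j'=F_j$. But $S$ does not spell $w_j$.

Hence, under any other value $v'$, the blank run still reaches $S$, which spells $v$ and nothing else at stage $j+1$. The event $E_j$ would require a set on the same run that spells $v'$ and nothing else at that stage. Neither set could contain the other, whereas the sets on a run are nested. This proves the claim, so $\Pr[E_j]\le2^{-\ell}\le1/(8q)$.

A regular run either guesses $w_1$ or lies in some $E_j$. Thus $\Pr[\text{regular}]\le\Pr[\text{guess }w_1]+1/8$, and (2) completes the proof. ∎

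### A.3 Proof of Theorem 1

We use the standard information bound for the index problem.

**Lemma 9 (Index bound).** *Let $w_1,\dots,w_N$ be independent fair bits, and let $Z$ take at most $2^{N/8}$ values. For some $i$, every guess of $w_i$ from $Z$ and independent randomness succeeds with probability below $3/4$.*

*Proof.* Independence gives $\sum_iI(w_i;Z)\le I(w;Z)\le N/8$, so some term is at most $1/8$. By Fano's inequality, success probability at least $3/4$ requires $I(w_i;Z)\ge1-h(1/4)>1/8$, where $h$ is binary entropy. ∎

A controller's guess depends only on its randomness and the states at masks $S\subseteq[n]$ with $|S|<d$. Together these states have $BM$ bits. If $BM\le|\Sigma|/8$, Lemmas 8 and 9 give a chain $\sigma$ for which every controller has regret greater than $d/(128nq^2)$.

It remains to choose parameters. For $\theta\in(0,1/2)$, set $\delta=\theta/(q\log q)$ and $d=\lceil\delta n\rceil$. For small $\kappa$ we have $b\ge1$ and $1\le d\le b$. The regret then exceeds $\theta/(128q^3\log q)$. Since $\log M\le nh(\delta)\le n\delta\log(e/\delta)$,
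$$(2q+1)\log M\le3\theta K\big(2+\log(e/\theta)\big).$$
Also $K-n\le(2\ell+1)q$, so
$$(K-n)\log q+q\log(n+1)+3=O(q\log^2K)=O(\kappa K).$$
Lemma 7 now gives
$$\log\frac{|\Sigma|}{8M}\ge K\Big[\log q-3\theta\big(2+\log(e/\theta)\big)-O(\kappa)\Big].$$
Choose $\theta$, and then $\kappa\le\theta/128$, small enough that the bracket is at least $\log((1-\eta)q)$. Both choices depend only on $\eta$. Taking $\mathcal C=\{c^\sigma:\sigma\in\Sigma\}$ proves the theorem. ∎

## B State Upper Bound and Accuracy Dependence

### B.1 Complexity of a pointwise minimum

Fix $p\in(2,3]$. In this subsection $n$ denotes a sample size, and all function classes have sup-norm diameter at most one. A class $\mathcal F$ has *size at most $A\ge1$* if, for all $n$ and all points $x_1,\dots,x_n$, with repetitions allowed,
$$\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^n\zeta_if(x_i)\le A^{1/p}n^{1-1/p},$$
where the $\zeta_i$ are independent fair signs. Taking convex hulls or adding a fixed function preserves size.

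We use two standard facts (Shalev-Shwartz and Ben-David, 2014, Chapter 26). First, symmetrization and contraction imply that, for fixed $f$ and $r$ independent samples from $\mu$,
$$\mathbb E\sup_{g\in\mathcal F}\Big(\mathbb E_\mu|g-f|-\frac1r\sum_{i=1}^r|g-f|(x_i)\Big)\le2(A/r)^{1/p}.\tag{3}$$
Second, for $N$ vectors in $[-t,t]^n$, the expected maximum of their inner products with $\zeta$ is at most $t\sqrt{2n\ln N}$.

**Lemma 10 (Sup-norm partition).** *Let $\mathcal F$ have size at most $A$. Fix $n$ points and $t\in\{1,\frac12,\frac14,\dots\}$, and put $v=At^{-p}$. Then $\mathcal F$ can be partitioned into at most $\exp\big(Cv\ln^2(e+n/v)\big)$ parts of diameter at most $t$ on these points.*

*Proof.* One part suffices for $t=1$. Put $\Lambda=\ln(e+n/v)$. We split a part $\mathcal G$ of diameter at most $2t$ into $\exp(O(v\Lambda^2))$ parts of diameter at most $t$.

At each point, cover the range of $\mathcal G$ by 32 disjoint cells of length $t/16$. A *tag* lists at most $r=\lceil32^pv\rceil$ points and a cell at each. There are at most $32^r\binom{n+r}{r}=\exp(O(v\Lambda))$ tags. For each tag consistent with a member of $\mathcal G$, fix one such member as its representative.

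Fix $f\in\mathcal G$ and a distribution $\mu$ on the points. By (3), some sample of size $r$ makes the supremum there at most $t/16$. Let $g$ represent the tag of $f$ on that sample. Then $\mathbb E_\mu|g-f|\le t/8$, so $\mu\{|g-f|>t/2\}\le1/4$.

Start with unit weights on the points. In each round, choose $g$ as above for the normalized weights, and triple the weight wherever $|g-f|>t/2$. After $L$ rounds the total weight is at most $n(3/2)^L$. So at most $n(\sqrt3/2)^L$ points were tripled in more than half the rounds. Choose an odd $L=O(\Lambda)$ making this at most $v$, and record these exceptional points and their cells in one more tag.

At every other point, the median of the $L$ representatives is within $t/2$ of $f$. Two functions with the same $L+1$ tags therefore differ by at most $t$ at all $n$ points. This gives the required split.

Apply the split successively at the dyadic scales down to $t$. The logarithm of the total number of parts is at most $\sum_{i\ge0}Cv2^{-ip}(\Lambda+3i)^2=O(v\Lambda^2)$. ∎

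**Lemma 11 (Minimum of $k$ classes).** *If $\mathcal F_1,\dots,\mathcal F_k$ have size at most $A$, then $\{\min_jf_j:f_j\in\mathcal F_j\}$ has size at most $C_p\,k\ln^2(ek)\,A$.*

*Proof.* The minimum is 1-Lipschitz in sup norm, so the new class has diameter at most one. Put $\chi=k\ln^2(ek)$ and fix $n$ points. If $n\le\chi A$, the trivial bound $n$ on the expected supremum suffices.

Otherwise choose a dyadic $t$ with $t\le(\chi A/n)^{1/p}<2t$, so that $n/\chi\le At^{-p}\le8n/\chi$. At scale $t_i=2^it\le1$, the product of the $k$ partitions from Lemma 10 gives a $t_i$-net for the minima whose cardinality $N_i$ satisfies
$$\ln N_i\le Ck\,\frac{n}{\chi}\,2^{-ip}\ln^2(e+\chi2^{ip})\le Cn\,2^{-ip}(1+i)^2.$$
At scale one, use a single function. Write each minimum as that function, plus the differences of its successive approximations, plus a remainder bounded by $t$. The difference at scale $i$ is bounded by $3t_i$ and takes at most $N_iN_{i+1}$ values. The expected supremum is therefore at most
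$$nt+Cnt\sum_{i\ge0}(1+i)2^{-i(p/2-1)}\le C_p(\chi A)^{1/p}n^{1-1/p}.\qquad∎$$

### B.2 Proof of the first bound in Theorem 2

Let $R(H)\in[0,1]$ be the conditional terminal loss. The optimal remaining cost satisfies
$$V(H;c)=\min\Big\{R(H),\ \min_{m\notin S}\big[c_m+\bar V_m(H;c)\big]\Big\},\qquad \bar V_m(H;c)=\mathbb E[V(H_{S\cup\{m\}};c)\mid H_S=H].$$
Both $V$ and $\bar V_m$ lie in $[0,1]$. They are 1-Lipschitz in $c$ for the $\ell_1$ norm, since each group is bought at most once.

Let $\mathcal V_S$ be the class of functions $V(H;\cdot)$ over histories with mask $S$. The constants in $[0,1]$ have size at most one, and $\bar V_m(H;\cdot)\in\operatorname{conv}\mathcal V_{S\cup\{m\}}$. By Lemma 11, a class with $k$ unacquired groups has size at most $A_k$, where
$$A_0=1,\qquad A_k=C_p(k+1)\ln^2(e(k+1))\,A_{k-1}.$$
Thus every class $\operatorname{conv}\mathcal V_{S\cup\{m\}}$ has size at most $A_{K-1}\le K!\,(C_p\log^2K)^K$.

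Let $t$ be the largest power of two not exceeding $\epsilon/(4K)$. Apply Lemma 10 to these classes on the price grid of spacing $t/K$, which has $(1+K/t)^K$ points. The encoder stores $R(H)$ to within $t$ and, for each $m\notin S$, the part containing $\bar V_m(H;\cdot)$. This takes
$$O\big(K^3A_{K-1}t^{-p}\ln^2(K/t)\big)$$
bits.

For any $c$, the controller evaluates a representative of each part at the nearest grid point. It thereby estimates each optimal action cost within $2t$, and the action with the smallest estimate is at most $4t$ worse than optimal. By telescoping the recurrence, regret is the expected sum of these losses over at most $K$ unforced decisions. It is at most $4Kt\le\epsilon$.

Polynomial factors in $K$ are absorbed in $C_p^K$. To obtain any prescribed exponent above two, run the argument with a smaller exponent in $(2,3]$, which absorbs $\ln^2(1/\epsilon)$. ∎

### B.3 Proof of the second bound in Theorem 2

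For each $c$, fix an optimal policy $\pi_c$ that is a deterministic function of the history. Let $\delta_m$ be its probability of buying $m$. Stopping costs at most one, so $\langle c,\delta\rangle\le1$.

Put $a_m=\max\{1/K,2^{\lfloor\log c_m\rfloor}\}$, with $a_m=1/K$ if $c_m=0$, and let
$$z_m=c_m/a_m-Ka_m\delta_m.$$
Since $c_m\le2a_m$ and $a_m\le c_m+1/K$, we have $\|z\|_1\le4K$. Define the *type* of $c$ as $(a,\lfloor z/\sqrt\epsilon\rfloor)$. There are at most $(\log K+2)^K$ choices of $a$. The second component is an integer vector of $\ell_1$ norm at most $5K/\sqrt\epsilon$, so it has at most $(C/\sqrt\epsilon)^K$ values.

Suppose $c$ and $c'$ have the same type. Optimality of $\pi_{c'}$ at $c'$ and the inequality $xy\le(x+y)^2/4$ give
$$J_c(\pi_{c'})-J_c(\pi_c)\le\sum_m(c_m-c_m')(\delta_m'-\delta_m)\le\frac1{4K}\sum_m(z_m-z_m')^2\le\epsilon.$$
The encoder lists the current action of one representative policy per type, using $\lceil\log(K+1)\rceil$ bits for each. ∎

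### B.4 Proof of Proposition 4

We use the Fourier representation of Barron (1993). Put $k=K-5$. For an integer $r\ge2$, let $\Gamma$ consist of the vectors $x=(1,x_1,\dots,x_k)$ with each $x_i\in\{0,1/r,\dots,(r-1)/r\}$. For a finitely supported law $\mu$ of pairs $y_0,y_1\in[0,1]^{k+1}$, define
$$G_\mu(x)=\mathbb E_\mu\min\{\langle y_0,x\rangle,\langle y_1,x\rangle\}.$$

The set $\mathcal D\subset\mathbb R^\Gamma$ of differences $G_\mu-G_{\mu'}$ is convex and symmetric. Splitting $y\in[-1,1]^{k+1}$ into positive and negative parts shows that it contains $\langle y,x\rangle$ and $\langle y,x\rangle_+$. For $\omega\in\{0,\dots,r-1\}^k$, put $z=\sum_i\omega_ix_i/(rk)\in[0,1]$. Taylor's formula
$$g(z)=g(0)+g'(0)z+\int_0^1g''(s)(z-s)_+\,ds$$
then places every function $\cos(2\pi\sum_i\omega_ix_i+\phi)$ in $O_K(r^2)\,\overline{\mathcal D}$.

By Parseval and Cauchy–Schwarz, each $\vartheta\in\{\pm1\}^\Gamma$ is a combination of these cosines with total absolute weight at most $r^{k/2}$. So there are laws $\mu_0,\mu_1$, depending on $\vartheta$, with
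$$\vartheta(x)\big(G_{\mu_0}(x)-G_{\mu_1}(x)\big)\ge\gamma=\Omega_K(r^{-2-k/2})\qquad(x\in\Gamma).$$

Let $X^{(0)}=\vartheta$ be uniform, and let $Y$ be an independent fair bit with the loss and terminal rule of Section 4.3. Use four groups $\mathsf a_0,\mathsf a_1,\mathsf b_0,\mathsf b_1$ at price $1/8$, and $k+1$ ordinary groups at prices $x/(8K)$. The messages are as follows.

- The group $\mathsf a_u$ reveals a pair $(y_0,y_1)$ drawn from $\mu_u$.
- The set $\{\mathsf a_u,\mathsf b_v\}$ reveals a freshly drawn set $T_{uv}$ of ordinary groups, whose inclusion probabilities are the vector $y_v$ of that pair.
- Any superset of $\{\mathsf a_u,\mathsf b_v\}\cup T_{uv}$ reveals $Y$.

For any policy, let $u$ and $v$ index the first $\mathsf a$ and first $\mathsf b$ bought, with default $0$. Buying three of these four groups, or ending without the label, costs at least $3/8$ after averaging over $Y$. Since $c(T_{uv})\le1/8$, every run costs at least $1/4+c(T_{uv})$.

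The index $u$ is fixed before any pair is seen, and $(u,v)$ is fixed before any of the four sets is seen. The objective is therefore at least $1/4+\mathbb E\,G_{\mu_u}(x)/(8K)$. A policy that knows $\vartheta$ attains this bound with the better $u$. Hence the regret is at least $\gamma/(8K)$ times the probability of choosing the worse $u$.

If $2^KB\le r^k/8$, apply Lemma 9 to the states at all masks. At some $x$, every controller chooses the worse $u$ with probability above $1/4$. Thus $B^*(K,\gamma/(32K))>r^k/2^{K+3}$. Eliminating $r$ gives the exponent $2k/(k+4)=2-8/(K-1)$. ∎

## C Score Tables: Analysis and Proofs

### C.1 Proof of Proposition 5

Fix a mask $S$. For each of the $N$ prices and each $T\supseteq S$, the quantity
$$y_{c,T}(\rho)=\big[\rho(T)+\lambda c(T\setminus S)\big]/T_Q$$
is affine in $\rho\in\mathbb R^{2^K}$. Put $L=\lceil(8/\beta)\ln(8K/\beta)\rceil$. Call two score vectors equivalent if they give the same sign, including zero, to every expression
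$$y_{c,T}-y_{c,T'}-i\beta/8,\qquad i\in\mathbb Z,\ |i|\le L.$$
A family of $h$ affine functions on $\mathbb R^{2^K}$ has at most $(2h+1)^{2^K}$ sign patterns. An equivalence class can therefore be named with $O(2^K(K+\log(N/\beta)))$ bits.

Equivalent vectors have the same minimizing sets $T$ for each action. Hence each difference $\Delta_{aa'}=(\widetilde Q(a,S)-\widetilde Q(a',S))/T_Q$ either agrees within $\beta/8$ for the two vectors, exceeds $\ln(8K/\beta)$ for both, or is below $-\ln(8K/\beta)$ for both.

The soft target satisfies $1/p_a=\sum_{a'}e^{\Delta_{aa'}}\ge1$. If some $\Delta_{aa'}$ exceeds the upper threshold for both vectors, both values of $p_a$ are at most $\beta/8$. Otherwise the two sums agree within a factor $e^{\beta/8}+\beta/8\le1+\beta/2$. In either case the targets differ by at most $\beta/2$.

Given a history $H$, draw $O((K+\log N)/\beta^2)$ independent score vectors from the conditional law of $\rho_W$. By Hoeffding's inequality and a union bound, some draw has average targets within $\beta/2$ of $\bar p_c(\cdot\mid H)$ for all $N$ prices. Store the equivalence classes of these vectors. Averaging the targets of fixed class representatives gives a $\beta$-accurate student. ∎

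### C.2 Proof of Theorem 6

For part 1, we have $|\mathcal C|\le q^K$ and $\log(1/\beta)\le K\log K$. When the constant defining $\beta$ is large enough, Proposition 5 gives an encoder with at most $((1-\eta)q)^K$ bits. The argmax policies of its $\beta$-accurate students are controllers for this encoder. By Theorem 1, one of them has regret greater than $\epsilon_q$.

For part 2, let $S^*(W)$ be the final set of the informed policy for $c$, and use
$$\rho_W(S)=\mathbf 1\{S\not\supseteq S^*(W)\}.$$
All prices are positive and $c(S^*)\le1/4$. As $T_Q\to0$, the target therefore converges to stopping when $S\supseteq S^*$, and to the uniform distribution on $S^*\setminus S$ otherwise. The population is finite, so we can choose $T_Q$ to make all targets within $\beta'$ of these limits. The student is then within $2\beta'$ of the limiting conditional target.

At a history $H_S$, simulate the informed policy for as long as its queries lie in $S$. If it stops, then $S^*\subseteq S$ for every consistent record, and the student stops too. Otherwise it requests a group $m^*$ that belongs to $S^*\setminus S$ for every consistent record. In the limiting conditional target, $m^*$ then leads stopping by at least $1/K$. It leads any other available group $m$ by at least $\Pr[m\notin S^*\mid H_S]/K$.

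The student's action trails $m^*$ by at most $4\beta'<1/K$. So the student never stops early, and each purchase lies outside $S^*$ with conditional probability at most $4K\beta'$. It ends with the label revealed after at most $K$ purchases, each priced at most one. Its regret is at most $4K^2\beta'$. ∎
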